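# Short Feedback Loops Make Graphical Event Models as Hard to Learn as Noisy Parities

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphical event models describe which types of events in a stream influence which others. Gunawardana and Meek (2016) proved that greedy search learns their Recursive Timescale Graphical Event Models (RTGEMs) unless the process exhibits a cancellation that they call detailed balance. Recent work on learning from dynamics suggests that a better algorithm might need no such assumption.

We show that learning RTGEMs without it is at least as hard as learning sparse parities with noise. We also identify the cause, for models with a bounded number of parent intervals per label, intensities bounded above and below, and edge strengths bounded below. If there are no self-loops, the graph can be learned in near-quadratic time whether or not detailed balance holds. If all edges use one common window, it also suffices that there are no two-cycles. Our hard instances use one common window and have cycles of lengths one and two only. Finally, we prove Gunawardana and Meek's conjecture that detailed balance has measure zero.

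## 1 Introduction

Event streams from hospitals, datacenters and social networks can involve thousands of event types, each depending directly on only a few others. Gunawardana and Meek (2016) proposed learning such dependencies by greedily refining an RTGEM. Their consistency theorem excludes processes with *detailed balance*, in which a real dependency averages out in a coarser model. The obvious way around this assumption is to search over parent sets, which takes time of order $L^k$ for $L$ labels with $k$ parents each.

This paper asks whether that cost is necessary. For independent samples the answer is believed to be yes, because graphical models can encode noisy parities. For trajectories the evidence points the other way: Gaitonde et al. (2025a) showed that observing Glauber dynamics removes the parity barrier for Markov random fields.

We show that the barrier returns for event streams, and determine what brings it back.

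- We construct RTGEM processes that become independent Poisson processes, after an initial period, when any one of their source labels is deleted. Score-improving search with any fixed look-ahead fails on some of them (Theorem 1 and Corollary 2).
- Learning these processes is at least as hard as learning sparse parities with noise. For statistical query algorithms the lower bound is unconditional (Theorem 3).
- The construction uses self-loops and a two-cycle. Under bounds on parent intervals, intensities and edge strengths, self-loops are necessary for any such construction. For models with one common window, two-cycles are necessary too (Theorem 4). Assuming sparse parities are hard, this classifies the common-window models by their permitted cycle lengths (Corollary 5).
- In every RTGEM, the positive parameters that exhibit detailed balance have measure zero (Proposition 7).

## 2 Related Work

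Detailed balance is a failure of faithfulness. Mogensen (2023) studies faithfulness conditions for stochastic processes, and shows that a screening algorithm is correct if each parent is assumed to be detectable from the corresponding pair of processes. Theorem 4 derives detectability from pairs as a consequence of the graph alone. Models with one window per edge are the proximal models of Bhattacharjya et al. (2018).

For static models, parity-like distributions are a classical obstacle to greedy search (Hu and Xiang, 1997), and they yield reductions from noisy parity (Bresler et al., 2014; Klivans and Meka, 2017). Our statistical query bound uses the orthogonality argument of Blum et al. (1994). The static reductions do not carry over directly. By Theorem 4, a label whose intensity is simply a parity of its parents is easy to learn.

The closest work concerns learning from dynamics. Bresler et al. (2018) introduced short-window tests for Glauber dynamics. Gaitonde et al. (2025a) handle higher-order fields by estimating the *square* of a local influence, and Gaitonde et al. (2025b) learn Ising models when only state changes are seen. Mossel and Sridhar (2026) give pairwise tests for excitatory Hawkes processes.

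Our test for models without self-loops adapts the squaring idea of Gaitonde et al. With a self-loop that idea fails, since one event can switch off the dependency for a whole window. Our second test gets around this. It uses signed weights in the style of Good and Toulmin (1956).

Proposition 7 follows the strategy of Meek (1995), with analytic functions in place of polynomials; see also Boeken et al. (2024).

## 3 Background

We use the setting of Gunawardana and Meek (2016), with count threshold 1 and initial window $(0,1]$. One realization, started from the empty history, is observed on $[0,t^*]$. We write $N_l(I)$ for the number of events with label $l$ in $I$.

### 3.1 Recursive Timescale Graphical Event Models

An RTGEM is a directed graph on the labels in which each edge carries a *timescale*, a partition of some $(0,t_h]$ into intervals. It is built from the empty model $M_0$ by three operators:

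- *add* an edge with timescale $\{(0,1]\}$;
- *split* an interval into halves;
- *extend* a timescale by the interval $(t_h,2t_h]$.

The *count vector* of $b$ at time $t$ has one bit for each parent $a$ and each interval $I$ on the edge $a\to b$. The bit records whether $a$ has an event in $t-I$. The intensity $\lambda_b(t)$ is a positive parameter indexed by this vector.

A *self-loop* is an edge $b\to b$. A *two-cycle* is a pair of edges $a\to b\to a$ with $a\ne b$. A model is *single-window* if every timescale is $\{(0,1]\}$.

**Definition 1.** For $k\ge1$, $\Lambda\ge2$ and $\gamma>0$, an RTGEM with its parameters is *$(k,\Lambda,\gamma)$-regular* if:

1. every count vector has at most $k$ bits;
2. every parameter lies in $[1/\Lambda,\Lambda]$;
3. for each edge $a\to b$, some two count vectors that differ only in the bits of $a$ give intensities of $b$ that differ by at least $\gamma$.

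Condition 3 only says that each edge has an effect. It permits detailed balance.

### 3.2 Detailed Balance

For a model $M$, let $d_{l,j}$ be the time for which the count vector of $l$ equals $j$, and $n_{l,j}$ the number of $l$-events during that time. The score $\mathcal S(M)$ is the maximized log-likelihood minus $\log t^*$ times the number of parameters.

We use two facts from Gunawardana and Meek (2016) about an RTGEM process $P$ with positive parameters. First, $P$ has a unique minimal model, which every model representing $P$ refines (their Proposition 5). Its operators are called *essential*. Second, for every RTGEM $M$, each $d_{l,j}/t^*$ converges in probability to some $r_{l,j}>0$ (their Lemma 3 and Proposition 6, applied to a common refinement).

Let $\bar\lambda_{l,j}$ be the long-run average of the true intensity of $l$ while its count vector in $M$ is $j$. The process exhibits *detailed balance* if, for some $M=O(M')$ with $O$ essential, two distinct count vectors of a label in $M$ have the same projection to $M'$ and the same $\bar\lambda$. Their Theorem 9 states that forward search followed by backward search is consistent when this does not occur.

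## 4 Lower Bounds

We first construct processes on which the score gives no guidance, and then show that other algorithms face the same difficulty.

### 4.1 Processes with a Flat Score

Fix any RTGEM timescales $T_1,\dots,T_m$, and let $H$ be their largest horizon. The labels are $\mathtt B$, $\mathtt C$, the *sources* $\mathtt A_1,\dots,\mathtt A_m$, and any number of decoys. Sources and decoys have constant intensity $\log2$.

Let $x_{i,I}(t)$ be the bit of $\mathtt A_i$ for $I\in T_i$. Let $\chi(t)$ be the product, over all $i$, of the following factors:

- $x_{i,I}-x_{i,I'}$, for each pair $I,I'\in T_i$ that are the two halves of one split;
- $(x_{i,I}-p_I)/p_I$ with $p_I=1-2^{-|I|}$, if the interval $I$ created by the last add or extend operator of $T_i$ has not been split.

Every source contributes a factor, the factors use distinct bits, and $|\chi|\le1$. Let $G(t)=1$ if neither $\mathtt B$ nor $\mathtt C$ has an event in $[t-H,t)$, and $G(t)=0$ otherwise. Set

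$$\lambda_{\mathtt B}(t)=1+\tfrac12G(t)\chi(t),\qquad \lambda_{\mathtt C}(t)=1-\tfrac12G(t)\chi(t).\tag{1}$$

This is an RTGEM process. Its edges are $\mathtt A_i\to\mathtt B$ and $\mathtt A_i\to\mathtt C$ with timescale $T_i$, together with all four edges within $\{\mathtt B,\mathtt C\}$.

Two features of (1) matter. The gate $G$ prevents two nearby events from both carrying information about $\chi$. The constant sum $\lambda_{\mathtt B}+\lambda_{\mathtt C}$ prevents the absence of events from carrying any.

**Definition 2.** An RTGEM is *blind* if, for each $l\in\{\mathtt B,\mathtt C\}$, some edge $\mathtt A_i\to l$ lacks at least one of the operators that build $T_i$. An absent edge lacks all of them.

**Theorem 1.** *The process (1) has the following properties.*

*(a) If any one source is deleted, the remaining labels are independent homogeneous Poisson processes on $(H,\infty)$.*

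*(b) For every blind model $M\ne M_0$, $P(\mathcal S(M)<\mathcal S(M_0))\to1$ as $t^*\to\infty$.*

Only finitely many models have fewer than $\sum_i|T_i|$ operators, and all of them are blind. This gives:

**Corollary 2.** *Consider a search that starts at $M_0$ and moves only to higher-scoring models, fewer than $\sum_i|T_i|$ operators at a time. On the process (1), it returns $M_0$ with probability tending to one.*

### 4.2 Computational Hardness

In *sparse parity with noise*, an unknown set $U\subseteq\{1,\dots,n\}$ of size $m$ must be found from independent examples $(x,y)$. Here $x$ is uniform on $\{\pm1\}^n$, and $y$ is $\prod_{i\in U}x_i$, negated with probability $1/4$. The best known algorithms take time $n^{\Omega(m)}$ (see Valiant, 2015). We count operations on real numbers, including random draws, at unit cost.

Let $P_U$ be the process (1) on $\mathtt A_1,\dots,\mathtt A_n,\mathtt B,\mathtt C$ with sources $\{\mathtt A_i:i\in U\}$ and all timescales $\{(0,1]\}$. Then $\chi$ is a parity. The model is single-window and $(m+2,2,\frac12)$-regular, and its cycles have lengths one and two.

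**Theorem 3.** *(a) Suppose an algorithm with running time $R$ recovers the graph of every $P_U$ from $[0,t^*]$, $t^*\ge1$, with probability at least $5/6$. Then sparse parity with noise can be solved with probability at least $2/3$, from at most $t^*$ examples, in expected time $R+O(nt^*)$.*

*(b) Suppose a deterministic algorithm accesses $P_U$ only by requesting expectations of $[-1,1]$-valued functions of the events in windows $(s,s+\ell]$, $s\ge1$. If it identifies every $U$ whenever the answers are accurate to within $\epsilon$, then in the worst case it makes at least $\left(\binom nm-1\right)\epsilon^2(4/5)^{\ell+1}$ requests.*

The obstacle is computational. The proof shows that the stream supplies independent parity examples at a constant rate, so exhaustive search succeeds with $t^*=O(m\log n)$.

## 5 Sharpness

We now show that the short cycles in the construction are needed, and that its parameters must be exceptional.

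### 5.1 Learning from Pairs of Labels

**Theorem 4.** *Consider either of the following classes of $(k,\Lambda,\gamma)$-regular models on $L\ge2$ labels:*

*(i) models with arbitrary RTGEM timescales and no self-loops;*

*(ii) single-window models with no two-cycles.*

*There is a constant $K=K(k,\Lambda,\gamma)$ such that, for every $\beta\in(0,1)$, an algorithm recovers the graph with probability at least $1-\beta$ from $t^*=K\log(L/\beta)$, in time $O(KL^2\log(L/\beta))$. For $a\neq b$, it decides whether $a\to b$ is an edge from the events of $a$ and $b$ alone.*

No assumption is made on out-degrees, mixing or detailed balance. In particular, class (i) contains the balanced process in Example 3 of Gunawardana and Meek (2016).

Call a class *tractable* if the graphs of its regular models can be learned with probability $5/6$ using observation time and running time at most $F(k,\Lambda,\gamma)L^{O(1)}$, for some function $F$. Theorems 3 and 4 give:

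**Corollary 5.** *Assume that sparse parity with noise cannot be solved with probability $2/3$ in expected time $F(m)n^{O(1)}$ for any $F$. Let $\Gamma$ be a set of positive integers. The single-window models whose simple directed cycles all have lengths in $\Gamma$ are tractable if and only if $\{1,2\}\not\subseteq\Gamma$.*

Theorem 4 rests on the next lemma. Divide time into blocks of length $2^k+3$.

**Lemma 6.** *For each class in Theorem 4 there is $\theta>0$, and for each possible edge a list of statistics of one block, with the following properties. Conditionally on any history before the block:*

- *the statistics have bounded second moments;*
- *if the edge is absent, each has mean at most $\theta$;*
- *if the edge is present, one of them, which does not depend on the history, has mean at least $4\theta$.*

*Each statistic is a function of boundedly many interval counts of two labels, namely $a$ and $b$ for an edge $a\to b$ with $a\ne b$. The value of $\theta$, the length of the list and all bounds depend only on $k,\Lambda,\gamma$.*

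The idea is that $\lambda_b$ jumps when an event of $a$ crosses the end of an interval. The jump may average to zero, but its square cannot. Without a self-loop, two nearby events of $b$ measure the square.

With a self-loop, the first of these events would disturb the second. We therefore replace it by a small shift in the time at which an *old* event of $b$ leaves its window. The shift changes the probability that $b$ stays silent, and this change measures the intensity without a new event. A two-cycle can cancel the change, which is the role of $\mathtt C$ in (1).

### 5.2 Detailed Balance Has Measure Zero

The following was conjectured by Gunawardana and Meek (2016, Section 5.3).

**Proposition 7.** *For every RTGEM, the positive parameter vectors whose process exhibits detailed balance form a set of Lebesgue measure zero.*

## 6 Conclusions

The consistency theorem of Gunawardana and Meek applies to almost every parameter vector. No tractable learner handles all regular parameter vectors unless sparse parity with noise is easy. The obstruction requires self-loops, and in single-window models it also requires two-cycles.

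Two questions remain. We have not settled the case of models with split or extended timescales that have self-loops but no two-cycles. Also, our constant $K$ is large, and its best dependence on $k$ and $\gamma$ is open.

## A Proofs

### A.1 Lower Bounds

Merge the events of $\mathtt B$ and $\mathtt C$ into one stream. Give a merged event at time $t$ the sign $y_t=1$ if its label is $\mathtt B$, and $y_t=-1$ otherwise. Call it *isolated* if $G(t)=1$. The windows $[t-H,t)$ of isolated events are disjoint.

Let $P_0$ be the process with $\lambda_{\mathtt B}=\lambda_{\mathtt C}=1$. Since $\lambda_{\mathtt B}+\lambda_{\mathtt C}=2$ in (1), the likelihood ratio of (1) to $P_0$ is

$$\prod_{t\text{ isolated}}\left(1+\tfrac12y_t\chi(t)\right).\tag{2}$$

Neither $G$ nor $\chi$ depends on the signs. So under (1), the merged stream, the sources and the decoys are independent Poisson processes. Given all of these, the signs are independent, with means $G(t)\chi(t)/2$.

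**Proof of Theorem 1.** (a) Condition on the merged stream and on all sources and decoys except $\mathtt A_i$. At isolated events after time $H$, the contributions of $\mathtt A_i$ to $\chi$ have mean zero. They are independent, because the windows are disjoint. Averaging over $\mathtt A_i$ therefore makes the signs after time $H$ independent and fair, which proves (a).

(b) Fix a count vector $j$ of $\mathtt B$ in $M$. Let $\xi(t)$ be $G(t)\chi(t)$ times the indicator that this count vector holds at time $t$. We claim that

$$\mathbf E[\xi(t)\mid\text{history before }t-H]=0\qquad(t\ge H).\tag{3}$$

Choose $i$ such that the edge $\mathtt A_i\to\mathtt B$ of $M$ lacks an operator of $T_i$. Each operator of $T_i$ either defines a factor of $\chi$ or is a prerequisite of one that does. So $M$ lacks an operator that defines a factor.

Condition further on the merged stream, the decoys and the other sources in $[t-H,t)$. If $G(t)=0$, then $\xi(t)=0$. Otherwise $\mathtt B$ and $\mathtt C$ have no events in this window, and the only remaining randomness is the Poisson process $\mathtt A_i$ there. There are two cases.

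- The missing operator is the split into $I,I'$. Then $I\cup I'$ lies inside one interval of the timescale in $M$, or beyond its horizon. Exchange the events of $\mathtt A_i$ in $t-I$ and $t-I'$ by translation. This preserves their law and the count vector in $M$, and negates $\chi(t)$.
- The missing operator is the add or extend that creates $I$. Then neither the count vector nor any other factor depends on the events of $\mathtt A_i$ in $t-I$, and the factor for $I$ has mean zero.

This proves (3). Hence $\mathbf E[\xi(s)\xi(t)]=0$ for $|t-s|>H$, and $\mathbf E(\int_0^{t^*}\xi)^2\le2Ht^*$.

Now $n_{\mathtt B,j}-d_{\mathtt B,j}$ is $\frac12\int_0^{t^*}\xi$ plus a martingale of variance at most $3t^*/2$. It is therefore $O_P(\sqrt{t^*})$, and the same holds for $\mathtt C$. Let $\mu_l$ be the intensity of $l$ under $P_0$. For every other label, $n_{l,j}-\mu_ld_{l,j}$ is itself a martingale of variance $O(t^*)$.

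Since $M_0$ contains $P_0$, the maximized log-likelihood of $M$ exceeds that of $M_0$ by at most

$$\sum_{l,j}\left(n_{l,j}\log\frac{n_{l,j}}{\mu_ld_{l,j}}-n_{l,j}+\mu_ld_{l,j}\right)\le\sum_{l,j}\frac{(n_{l,j}-\mu_ld_{l,j})^2}{\mu_ld_{l,j}}=O_P(1).$$

Here we used $\log z\le z-1$ and $d_{l,j}/t^*\to r_{l,j}>0$. The penalty of $M$ exceeds that of $M_0$ by at least $\log t^*$. □

**Proof of Theorem 3.** (a) Simulate a stream as follows. Draw the merged stream at rate 2. For each isolated event at a time $t\ge1$, take a fresh example $(x,y)$ and give the event the sign $y$. In $[t-1,t)$, give $\mathtt A_i$ no events if $x_i=-1$, and a Poisson process conditioned to be nonempty if $x_i=1$. Elsewhere draw the $\mathtt A_i$ as Poisson processes. Give all other merged events fair signs.

This uses at most $t^*$ examples and expected time $O(nt^*)$. A unit window at rate $\log2$ is empty with probability $1/2$. So by (2), the simulation has law $P_U$, except for the sign of an isolated event before time 1.

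There is at most one such event, and under $P_U$ each of its signs has conditional probability at least $1/4$. The simulated law thus has density at most 2 relative to $P_U$, and the learner fails with probability at most $1/3$. When it succeeds, the parents of $\mathtt B$ reveal $U$.

(b) Fix a request $\psi$. Let $Z_U$ be the product (2) for $P_U$, restricted to isolated events in the window of $\psi$. There are at most $\ell+1$ of these. Averaging over the signs outside the window gives $\mathbf E_U\psi=\mathbf E_0[\psi Z_U]$. Averaging over the signs inside it gives $\mathbf E_0Z_U=1$ and

$$\mathbf E_0[Z_UZ_{U'}]=\mathbf E_0\prod_t\left(1+\tfrac14\chi_U(t)\chi_{U'}(t)\right).$$

This equals 1 for $U\ne U'$ and is at most $(5/4)^{\ell+1}$ for $U=U'$. The functions $Z_U-1$ are therefore orthogonal, and Bessel's inequality gives

$$\sum_U(\mathbf E_U\psi-\mathbf E_0\psi)^2\le(5/4)^{\ell+1}.$$

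Answer every request by $\mathbf E_0\psi$. Each answer excludes at most $(5/4)^{\ell+1}\epsilon^{-2}$ sets, and all but one set must be excluded. □

### A.2 Preliminaries for the Pair Tests

We construct the process by thinning (Brémaud and Massoulié, 1996). Each label $l$ has an independent Poisson process of *candidates* of rate $\Lambda$, with uniform marks in $[0,\Lambda]$. A candidate at time $t$ becomes an event if its mark is at most $\lambda_l(t)$. A candidate with mark at most $1/\Lambda$ always does, and we call it *sure*.

Shift time so that the block is $(-2^k-2,1]$. All expectations are conditional on an arbitrary earlier history. Constants in $O(\cdot)$ depend only on $k$ and $\Lambda$.

**Lemma 8.** *(a) For disjoint intervals $I_1,\dots,I_q$ in the block,*

$$\mathbf E\prod_iN_{l_i}(I_i)=\int_{I_1\times\dots\times I_q}\mathbf E^{t}\prod_i\lambda_{l_i}(t_i)\,dt,$$

*where $\mathbf E^t$ runs the construction with the events $(t_i,l_i)$ inserted.*

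*(b) Let $a\ne b$, let $I\subseteq V$ be intervals in the block, and let $Z$ be a bounded function of the history before $V$. Let $A$ be the event that $b$ has exactly one event in each of the disjoint intervals $J_1,\dots,J_q\subseteq V$, and no other event in $V$. Then*

$$\mathbf E[ZN_a(I)\mathbf 1_A]=\int_{I\times J_1\times\dots\times J_q}\mathbf E^{s,t}\Big[Z\lambda_a(s)\prod_i\lambda_b(t_i)\,e^{-\int_V\lambda_b}\Big]ds\,dt,$$

*where $\mathbf E^{s,t}$ inserts $(s,a)$ and prescribes the events of $b$ in $V$ to be $t_1,\dots,t_q$.*

*Proof.* The Mecke equation (Last and Penrose, 2017, Chapter 4) states that the expected sum of a function over tuples of distinct Poisson points is the integral of its expectation with those points added. Apply it to the candidates. By induction in time order, the added candidates are all accepted exactly when each mark is at most the intensity in the run with all of them inserted. Integrating over the marks gives (a).

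For (b), compare with the process in which $\lambda_b$ is replaced by 1 on $V$. The likelihood ratio is $e^{|V|-\int_V\lambda_b}$ times the product of $\lambda_b$ over the events of $b$ in $V$. In the comparison process these events are independent of the earlier history and of the other labels' candidates. They equal $t_1,\dots,t_q$ with density $e^{-|V|}$. Condition on them and apply the Mecke equation to $a$. □

Fix a target $b$. In this paragraph and the next, "parent" means a parent other than $b$, and count vectors omit the bits of $b$ and ignore inserted events. All interval endpoints are multiples of $2^{-k}$ in $[0,2^k]$. Take $0<\delta\le2^{-k-5}$ and put $W=(-4\delta,4\delta]$. We use two events, both defined by candidates alone.

- $Q$ is the event that no parent $l$ has a candidate in $W-v$, for any endpoint $v$ (including 0) of the timescale of $l\to b$. Then $P(Q^c)=O(\delta)$. On $Q$, the count vector is constant on $W$ and is determined by the history before $W$.
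- For a count vector $j$, $E_j$ is the event that, for each parent $l$ and each of its intervals $I$, the set $-I$ contains a sure $l$-candidate if the bit of $j$ is 1, and no $l$-candidate if it is 0. On $E_j$, the count vector at time 0 is $j$.

The event $E_j$ imposes at most $k$ independent conditions, on intervals with lengths in $[2^{-k},2^k]$. So there is $p=p(k,\Lambda)>0$ such that

$$P(E_j\cap Q)\ge p\quad\text{for all }j\text{ and all sufficiently small }\delta.\tag{4}$$

### A.3 Models without Self-Loops

**Proof of Lemma 6 for class (i).** Let $J_1,J_2,J_3,J_4$ be $(-2\delta,-\delta]$, $(-\delta,0]$, $(\delta,2\delta]$, $(2\delta,3\delta]$. For $a\neq b$ and each multiple $u$ of $2^{-k}$ in $(0,2^k]$, define

$$X_u=\delta^{-3}N_a\big((-u,-u+\delta]\big)\,\big(N_b(J_3)-N_b(J_1)\big)\big(N_b(J_4)-N_b(J_2)\big).$$

Expand the product and apply Lemma 8(a). The inserted event $(s,a)$ precedes $W$. During $W$ its age passes $u$, at a time in $(0,\delta]$, and passes no other multiple of $2^{-k}$.

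Since $b$ is not its own parent, on $Q$ the intensity $\lambda_b$ has one value $f_-$ on $J_1\cup J_2$ and one value $f_+$ on $J_3\cup J_4$. These values and $\lambda_a(s)$ are determined before $W$, so the inserted events of $b$ do not affect them. Averaging over $s$,

$$\mathbf EX_u=\operatorname{avg}_s\mathbf E^s\big[\mathbf 1_Q\,\lambda_a(s)(f_+-f_-)^2\big]+O(\delta).\tag{5}$$

If $a$ is not a parent of $b$, then $f_+=f_-$.

If $a$ is a parent, regularity gives a count vector whose intensity changes by at least $\gamma/2$ when the bits of $a$ are cleared. Clear them by repeatedly moving the oldest 1 to the next interval, or dropping it if it is in the last interval. This takes at most $k^2$ moves, so some move changes the intensity by at least $\gamma/(2k^2)$.

Let $u$ be the endpoint crossed in that move, and $j$ the count vector without the moving 1. On $E_j\cap Q$ the inserted event performs exactly this move. By (4), the main term of (5) is at least $\rho=p\gamma^2/(4k^4\Lambda)$.

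Put $\theta=\rho/5$, and choose $\delta$ so that the error in (5) is at most $\theta$. Second moments are bounded because event counts are at most candidate counts. □

### A.4 Single-Window Models without Two-Cycles

**Proof of Lemma 6 for class (ii).** Fix $a\ne b$. Every label sees $b$ only through *the bit of $b$*, which records whether $b$ has an event in $[t-1,t)$. Let $f(t)$ and $g(t)$ be the intensities of $b$ with this bit set to 0 and to 1, and with the other bits at their actual values. If $b$ has no self-loop, then $f=g$.

*Step 1: the basic statistics.* Choose an integer $\nu$ with $(1-\Lambda^{-2})^\nu\le\delta^2$, and put $\eta=\delta^2/(\nu2^\nu)$. The *slot at $z$* is $(z,z+\eta]$. Let $V=(-5/4,4\delta]$, and let $Z$ indicate that $b$ has an event in $(-3/2,-5/4]$.

Take $x\in\{-3,-2,1,2,3\}$ and a set $R\subseteq\{-2,-1,1,2,3\}$ of size one or two. For $1\le i\le\nu$, let $A_i(x,R)$ be the event that the events of $b$ in $V$ are exactly:

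- a *cluster*, with one event in each slot at $x\delta-1-h\eta$, for $0\le h<i$;
- the *probes*, with one event in each slot at $r\delta$, for $r\in R$.

Define

$$Y(x,R)=Z\,N_a\big((-1,-1+\eta]\big)\sum_{i=1}^\nu(-1)^{i+1}\binom\nu i\Lambda^{-i}\eta^{-(1+i+|R|)}\mathbf 1_{A_i(x,R)}.$$

Apply Lemma 8(b), using the same candidates in all runs. Write $s$ for the time of the inserted event of $a$, $\sigma-1$ for the last cluster time, and $t_r$ for the probe times. Thus $\sigma$ lies in the slot at $x\delta$.

When $Z=1$, the bit of $b$ is 1 throughout $V$, except between $\sigma$ and the first probe if that probe is later than $\sigma$. This has two consequences. The events of the other labels do not depend on $i$ or on the earlier cluster times. Before $W$, they do not depend on $x$, $R$, $\sigma$ or the $t_r$ either.

*Step 2: the cluster has weight nearly one.* We can therefore sum over $i$, and integrate over the earlier cluster times, inside one expectation. The cluster contributes the factor

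$$\Phi=\sum_{i=1}^\nu(-1)^{i+1}\binom\nu i\Lambda^{-i}\,g(\sigma-1)\prod_{h=1}^{i-1}\bar g_h,$$

where $\bar g_h$ is the average of $g$ over cluster slot $h$. Always $|\Phi|\le2^\nu$.

Let $I_x$ be the union of the $\nu$ cluster slots. Since $x\ne0$ and $\nu\eta\le\delta$, neither $I_x$ nor $I_x-1$ contains $s$. So $g$ is constant on $I_x$ unless a parent other than $b$ has a candidate in one of these two intervals, which has probability $O(\nu\eta)$.

If $g$ is constant there, then $\Phi=1-(1-g/\Lambda)^\nu$, which is within $\delta^2$ of 1. Hence $\mathbf E[Z|\Phi-1|]=O(\delta^2+2^\nu\nu\eta)=O(\delta^2)$, and

$$\mathbf EY(x,R)=\operatorname{avg}\mathbf E\Big[w\prod_{r\in R}\lambda_b(t_r)\,e^{-\int_W\lambda_b}\Big]+O(\delta^2),\qquad w=Z\lambda_a(s)e^{-\int_{V\setminus W}g}.\tag{6}$$

The average is over $s,\sigma,t_r$ in their slots. The weight $w$ is the same for all $x$ and $R$. It satisfies $Z\Lambda^{-1}e^{-2\Lambda}\le w\le\Lambda$.

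*Step 3: feedback is of second order.* Let $Q'$ be the event that $W$ contains no two candidates $(t',l')$ and $(t,l)$ with $t'<t$, $l'\to l\to b$ and $l\ne b$. Then $P(Q'^c)\le(8k\Lambda\delta)^2$.

On $Q'$, consider a candidate in $W$ of a parent $l\ne b$. Because there is no two-cycle, $b$ is not a parent of $l$. No parent of $l$ has an earlier candidate in $W$. So the history before $W$ determines whether this candidate is accepted.

Therefore, on $Q'\cap\{Z=1\}$, the functions $f$ and $g$ on $W$ are the same in all runs with the same $s$. Restricting (6) to $Q'$ costs $O(\delta^2)$.

*Step 4: shifting the cluster.* For $(x,r)\in\{(-3,-1),(-3,3),(1,3)\}$, put

$$D(x,r)=\delta^{-1}\big(Y(x+1,\{r\})-Y(x,\{r\})\big).$$

Pair the run in which the bit turns off at $\sigma$ with the run in which it turns off at $\sigma+\delta$. On $Q'\cap\{Z=1\}$, the probe has intensity $f(t_r)$ in both. On $W$, the intensity $\lambda_b$ differs between them only on $(\sigma,\sigma+\delta]$, where it is $f$ in the first run and $g$ in the second. Since $e^{-\int_W\lambda_b}=1-\int_W\lambda_b+O(\delta^2)$, (6) gives

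$$\mathbf ED(x,r)=\operatorname{avg}\mathbf E\Big[\mathbf 1_{Q'}\,w\,f(t_r)\,\frac1\delta\int_\sigma^{\sigma+\delta}(f-g)\Big]+O(\delta).\tag{7}$$

*Step 5: forming squares.* Note that $Q\subseteq Q'$. On $Q$, the functions $f,g$ can change in $W$ only at $s+1\in(0,\eta]$, when the inserted event leaves its window. Write $f_-,g_-$ for their values before this time and $f_+,g_+$ for their values after it.

Write $X\sim\phi$ if $\mathbf EX=\operatorname{avg}_s\mathbf E[\mathbf 1_Qw\phi]+O(\delta)$. Equations (6) and (7) give:

| $X$ | $\phi$ |
|---|---|
| $D(-3,-1)$ | $(f_--g_-)f_-$ |
| $D(-3,3)$ | $(f_--g_-)f_+$ |
| $D(1,3)$ | $(f_+-g_+)f_+$ |
| $Y(-3,\{-2,-1\})$ | $f_-g_-$ |
| $Y(1,\{2,3\})$ | $f_+g_+$ |
| $Y(3,\{-2,-1\})$ | $g_-^2$ |
| $Y(3,\{-1,1\})$ | $g_-g_+$ |
| $Y(3,\{1,2\})$ | $g_+^2$ |

With $\Delta_f=f_+-f_-$ and $\Delta_g=g_+-g_-$, it follows that

$$\begin{aligned}
X_1&=Y(3,\{-2,-1\})-2Y(3,\{-1,1\})+Y(3,\{1,2\})&&\sim\Delta_g^2,\\
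X_2&=D(-3,-1)-2D(-3,3)+D(1,3)+Y(-3,\{-2,-1\})-Y(1,\{2,3\})&&\sim\Delta_f^2-2f_+\Delta_g,\\
X_3&=D(1,3)-Y(1,\{2,3\})+Y(3,\{1,2\})&&\sim(f_+-g_+)^2.
\end{aligned}$$

*Step 6: separation.* A sure candidate of $b$ in $(-3/2,-5/4]$ forces $Z=1$, and is independent of $E_j\cap Q$. By (4), there is $p'=p'(k,\Lambda)>0$ with $\mathbf E[w\mathbf 1_{E_j\cap Q}]\ge p'$ for all $j$. Put $\rho=p'\gamma^2/2$ and $\kappa=1+\Lambda^3/\rho$.

Test the edge $a\to b$ with $X_2+\kappa X_1$. If the edge is absent, then $\Delta_f=\Delta_g=0$ and the mean is $O(\kappa\delta)$. If it is present, regularity gives a vector $j$, with the bit of $a$ equal to 0, such that $\Delta_f^2+\Delta_g^2\ge\gamma^2$ on $E_j\cap Q$. Completing the square gives

$$\Delta_f^2-2f_+\Delta_g+\kappa\Delta_g^2\ \ge\ \Delta_f^2+\Delta_g^2-\frac{\Lambda^2}{\kappa-1}.$$

Since $w\le\Lambda$, the mean is at least $2\rho-\rho-O(\kappa\delta)$.

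Test the self-loop at $b$ with $X_3$, using any $a\ne b$. Its mean is $O(\delta)$ if the loop is absent. If the loop is present, some $j$ has $|f_+-g_+|\ge\gamma$ on $E_j\cap Q$, and the mean is at least $2\rho-O(\delta)$.

Neither $\rho$ nor $\kappa$ depends on $\delta$. Put $\theta=\rho/5$ and choose $\delta$ so that all errors are at most $\theta$. Each statistic is bounded in absolute value by a constant times a candidate count, so its second moment is bounded. □

**Proof of Theorem 4.** Let $v$ bound the second moments in Lemma 6. Clip each statistic to $[-2v/\theta,2v/\theta]$, which changes its conditional mean by at most $\theta/2$. Average it over the blocks, and declare an edge when one of its averages exceeds $5\theta/2$.

An error requires some average to differ from the average of its conditional means by at least $\theta$. There are at most $4^kL^2$ statistics. By the Azuma–Hoeffding inequality and a union bound, $K'\log(L/\beta)$ blocks make the error probability at most $\beta/2$, where $K'=K'(k,\Lambda,\gamma)$.

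Abort if there are more than $2\Lambda Lt^*$ events. For large enough $K'$, this has probability at most $\beta/2$ by a Poisson tail bound. Otherwise one pass computes all the interval counts, after which each pair of labels takes constant time per block. □

### A.5 Measure of Detailed Balance

**Proof of Proposition 7.** Let $M^\circ$ be the given model and $\lambda$ its parameter vector. Every essential operator of $P_\lambda$ is an operator of $M^\circ$. There are countably many choices of such an operator $O$, a model $M=O(M')$, and distinct count vectors $j_1,j_2$ of a label $l$ with the same projection to $M'$. It suffices to show, for each choice, that

$$F(\lambda)=\bar\lambda_{l,j_1}-\bar\lambda_{l,j_2}$$

is real analytic and not identically zero. Such a function on the positive orthant vanishes only on a null set.

*$F$ is not identically zero.* The vectors $j_1,j_2$ differ in the bit of an interval created by $O$. That interval is a union of intervals of $M^\circ$, so its bit $\psi$ is a function of the count vector of $l$ in $M^\circ$. Taking $\lambda_l=1+\psi$ gives $F=\pm1$.

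*$F$ is analytic.* Let $\bar M$ refine both $M$ and $M^\circ$, and let $H$ be its largest horizon. Then $F$ is a rational function, with positive denominators, of $\lambda$ and the duration rates $r_{l,j}$ of $\bar M$.

Let $\tau$ be the first time at which $H$ units have passed since the latest event, there having been at least one. The process restarts at $\tau$. By the renewal–reward theorem, $r_{l,j}=\mathbf E_\lambda d_{l,j}(\tau)/\mathbf E_\lambda\tau$.

Fix $\lambda^0$, and use the thinning construction with $\Lambda$ large enough for $\lambda^0$. Then $\tau$ is at most the time needed to see a sure candidate and afterwards a gap of length $H$ in the candidates of all labels. That time and the number of candidates before it have exponential tails. Hence $\mathbf E_{\lambda^0}[\tau e^{\epsilon(\tau+N)}]<\infty$ for some $\epsilon>0$, where $N$ is the number of events before $\tau$.

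For $Y=\tau$ or $Y=d_{l,j}(\tau)$, a change of measure gives

$$\mathbf E_\lambda Y=\mathbf E_{\lambda^0}\Big[Y\prod_i(\lambda_i/\lambda_i^0)^{n_i(\tau)}e^{-(\lambda_i-\lambda_i^0)d_i(\tau)}\Big],$$

where $i$ ranges over the parameters of $M^\circ$. The integrand is entire in $\lambda$. On a small complex neighborhood of $\lambda^0$, its modulus is at most $\tau e^{\epsilon(\tau+N)}$. The expectation is therefore holomorphic there, and $F$ is analytic at $\lambda^0$. □
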